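# Optimal Estimation of Smooth Additive Functions with More Components than Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

An unknown vector $\boldsymbol\theta\in\mathbb R^d$ is observed $n$ times in Gaussian noise. We estimate $f(\boldsymbol\theta)=m^{-1}\sum_{j=1}^m f_j(\langle\mathbf a_j,\boldsymbol\theta\rangle)$, where the directions $\mathbf a_j$ and the $\beta$-Hölder components $f_j$ are known. For the coordinate directions and $d=n^\alpha$, Zhou and Li (2021) obtained efficient estimation when $\beta>1+\alpha$. We ask what happens when there are more components than dimensions. For Gaussian directions and arbitrary components, which may depend on the directions, we determine the minimax risk up to constants. Additional components make the problem polynomially easier: with $m=d^\kappa$, the sharp threshold for efficiency is $1+\max\{\alpha(2-\kappa),\alpha/(2+\alpha)\}$. No method that treats the components separately achieves this improvement, and this includes the iterative bootstrap. If continuous learning with errors is hard, no polynomial-time method achieves it either. The main tool is a regularity theorem: a wide additive function is locally close to a function of a low-dimensional projection and one Euclidean norm.

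## 1. Introduction

Suppose that the data are

$$\mathbf x_i=\boldsymbol\theta+\boldsymbol\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $\boldsymbol\theta\in\mathbb R^d$ is unknown, the $\boldsymbol\varepsilon_i$ are independent $\mathcal N(\mathbf 0,\sigma^2\mathbf I_d)$, and $\sigma$ is known. The target is the value of a given function

$$f(\boldsymbol\theta)=\frac1m\sum_{j=1}^m f_j(\langle\mathbf a_j,\boldsymbol\theta\rangle), \tag{1.2}$$

whose components have Hölder smoothness $\beta$ and whose directions have length about one.

Let $d=n^\alpha$ with $\alpha\in(0,1)$. For general Hölder functionals, Koltchinskii and Zhilova (2021) showed that the smoothness threshold for efficient estimation is $1/(1-\alpha)$. Related constructions appear in Nemirovski (2000), Zhou and Li (2019) and, more recently, Chang and Kuchibhotla (2026). Zhou and Li (2021) studied (1.2), up to normalization, with $m=d$ and the coordinate directions. They reduced the bias of each component by the iterative bootstrap and found that $\beta>1+\alpha$ is enough. In that setting, the work on nonsmooth additive functionals shows that finer approximation gains only logarithmic factors; see Lepski et al. (1999), Cai and Low (2011), Collier and Comminges (2019) and Collier et al. (2020).

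Many additive functions have far more than $d$ components. Examples are a wide two-layer network and the empirical risk of a linear predictor on $m$ design points. This suggests a question: *does the benefit of additivity grow or disappear when $m\gg d$?*

A first calculation suggests that nothing changes. Put $\tau=\sigma/\sqrt n$. For well-spread directions, the largest Cramér–Rao standard deviation is of order $\tau/\sqrt d$ for every $m\ge d$. For $\beta\le2$, the largest plug-in bias is of order $\tau^\beta$, also for every $m$.

We show that the minimax risk does change. For Gaussian directions, the minimax root mean squared error has the exact order

$$\frac{\tau}{\sqrt d}+\tau^\beta\rho,\qquad 
\rho:=d^{-\beta/4}+\frac{1}{(\log d)^{\beta/2}}\left(1\wedge\sqrt{\frac{d\log\log d}{m}}\right). \tag{1.3}$$

The factor $\rho$ is logarithmic when $m=d$ and polynomially small when $m=d^\kappa$ with $\kappa>1$. The resulting thresholds are as follows.

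| Functions | Estimators | Threshold on $\beta$ |
|---|---|---|
| General Hölder | All | $1/(1-\alpha)$ |
| Additive in the coordinates | All | $1+\alpha$ |
| $d^\kappa$ Gaussian directions | All | $1+\max\{\alpha(2-\kappa),\ \alpha/(2+\alpha)\}$ |
| $d^\kappa$ Gaussian directions | Componentwise | $1+\alpha$ |
| $d^\kappa$ Gaussian directions | Polynomial time, under a lattice assumption | $1+\alpha$ |

The last three rows are the subject of this paper. Sums of ridge functions have been studied extensively as unknown regression functions; see Klusowski and Barron (2017) and Oko et al. (2024). Here the function is known and its argument is unknown. We know of no earlier bound for the class (1.2) that improves on $\tau^\beta$ by a power of $d$.

**Contributions and paper organization.** Section 3 separates $f$ into frequency blocks and estimates the low frequencies without bias. Section 4 proves the regularity theorem and uses it to estimate the high frequencies. Section 5 gives the upper bound in (1.3) and normal approximation. Section 6 gives the matching lower bound and shows that componentwise methods cannot attain it. Section 7 gives the computational lower bound. Proofs are collected in the Appendix.

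## 2. Preliminaries

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\infty$ for the supremum norm, and $\|Y\|_{L^2}=(\mathbb EY^2)^{1/2}$. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$, and $Z$ is a standard normal variable. The orthogonal projection onto a subspace $S$ is $\mathbf P_S$. The sample means in (1.1) are $\bar{\mathbf x}$ and $\bar{\boldsymbol\varepsilon}$.

Fix $\beta>0$ and $K\ge2$. Throughout, we assume

$$d\le m\le d^K,\qquad \tau\le1,\qquad\text{and, if }\beta\ge2,\quad \tau\le d^{-1/K}. \tag{2.1}$$

Constants, including those in $\lesssim$ and $\asymp$, depend only on $\beta$ and $K$. The dimension $d$ is larger than such a constant. Condition (2.1) covers every regime $d\asymp n^\alpha$, $m=\lceil d^\kappa\rceil$ with $\alpha>0$, $\kappa\ge1$ and fixed $\sigma$.

### 2.2. Hölder Class and Additive Structure

**Definition 1.** *Let $\ell=\lceil\beta\rceil-1$. The class $\Sigma(\beta)$ consists of the functions $g:\mathbb R\to\mathbb R$ with $\|g^{(k)}\|_\infty\le1$ for $0\le k\le\ell$ and*
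$$|g^{(\ell)}(s)-g^{(\ell)}(t)|\le|s-t|^{\beta-\ell}\qquad\text{for all }s,t.$$

Let $\mathbf A$ be the matrix with rows $\mathbf a_j^T$, and let $\mathcal F^\beta_{\mathbf A}$ be the class of functions (1.2) with all $f_j\in\Sigma(\beta)$. A function is always given together with its components. The minimax risk is

$$R(\mathbf A):=\sup_{f\in\mathcal F_{\mathbf A}^\beta}\ \inf_{\widehat T}\ \sup_{\boldsymbol\theta\in\mathbb R^d}\|\widehat T-f(\boldsymbol\theta)\|_{L^2}.$$

The matrix $\mathbf A$ is held fixed in all risks. In particular, the components may be chosen after the directions.

### 2.3. Random Directions

The directions are independent $\mathcal N(\mathbf 0,\mathbf I_d/d)$ vectors. A statement holds for *typical* $\mathbf A$ if it holds on a set of matrices whose probability tends to one as $d\to\infty$. This set must not depend on $n$, $\sigma$, $f$ or $\boldsymbol\theta$. We write $\mathbf A_J$ for the submatrix with rows in $J$.

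**Lemma 1.** For typical $\mathbf A$, all $j$ and all $J\subset\{1,\dots,m\}$,

$$\tfrac12\le\|\mathbf a_j\|^2\le2,\qquad \|\mathbf A\|^2\le C_1\frac md,\qquad \|\mathbf A_J\|^2\le C_1\Big(1+\frac{|J|\log d}{d}\Big). \tag{2.2}$$

The standard proof is recalled in Appendix A.1.

## 3. Bias Reduction

We rescale the problem by setting
$$\mathbf u=\boldsymbol\theta/\tau,\qquad \mathbf y=\bar{\mathbf x}/\tau=\mathbf u+\mathbf z,\qquad \mathbf z\sim\gamma.$$
For a tuple of functions $g=(g_1,\dots,g_m)$, write
$$G_g(\mathbf u):=\frac1m\sum_{j=1}^m g_j(\langle\mathbf a_j,\mathbf u\rangle).$$

Let $\mathcal E_\omega$ be the set of smooth real functions $h$ with $\|h^{(k)}\|_\infty\le\omega^k$ for all $k\ge0$. By Bernstein's inequality, it contains every function bounded by one whose Fourier transform is supported in $[-\omega,\omega]$. On multiples of $\mathcal E_\omega$, the heat operator is defined for both signs of time:
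$$\mathcal T_sh:=\sum_{k\ge0}\frac{(s/2)^k}{k!}h^{(2k)},\qquad s\in\mathbb R.$$

For $h\in\mathcal E_\omega$, absolute convergence gives

$$\mathcal T_s\mathcal T_th=\mathcal T_{s+t}h,\qquad \mathcal T_sh\in e^{|s|\omega^2/2}\mathcal E_\omega. \tag{3.1}$$

For $s,t\ge0$, integration of the Taylor series and the identity $\partial_s\mathcal T_sh=\frac12\mathcal T_sh''$ give

$$\mathcal T_sh(x)=\mathbb Eh(x+\sqrt sZ),\qquad \mathcal T_sh\in\mathcal E_\omega,\qquad \|\mathcal T_sh-\mathcal T_th\|_\infty\le\tfrac12\omega^2|s-t|. \tag{3.2}$$

Let $\mathcal D$ be the set of powers of two in $[2,d^{1/4}]$.

**Lemma 2.** For every $f\in\mathcal F^\beta_{\mathbf A}$ there are tuples $p\in(C\mathcal E_1)^m$ and $g^\omega\in\mathcal E_\omega^m$, $\omega\in\mathcal D$, such that

$$\sup_{\mathbf u}\Big|f(\tau\mathbf u)-G_p(\mathbf u)-C_0\sum_{\omega\in\mathcal D}(\tau/\omega)^\beta G_{g^\omega}(\mathbf u)\Big|\lesssim\tau^\beta d^{-\beta/4}. \tag{3.3}$$

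The functions $p_j$ and $g_j^\omega$ depend linearly on $f_j$. Moreover, $p_j^{(k)}\in C\tau^{\beta\wedge k}\mathcal E_1$ for $k=1,2$. If $\beta>1$, then $\|p_j'-\tau f_j'(\tau\,\cdot)\|_\infty\lesssim\tau^\beta$.

Each block has the unbiased estimator

$$U_g:=\frac1m\sum_{j=1}^m(\mathcal T_{-\|\mathbf a_j\|^2}g_j)(\langle\mathbf a_j,\mathbf y\rangle).$$

Inverting the heat operator is classical (Stefanski, 1989). Zhou and Li (2019) combined it with a Littlewood–Paley decomposition.

**Lemma 3.** Assume (2.2). For all $\mathbf u$ and $g\in\mathcal E_\omega^m$,

$$\|U_g-G_g(\mathbf u)\|_{L^2}\lesssim\frac{\omega e^{\omega^2}}{\sqrt d},\qquad \|U_p-G_p(\mathbf u)\|_{L^2}\lesssim\frac{\tau^{\beta\wedge1}}{\sqrt d}. \tag{3.4}$$

If $\beta>1$, then also

$$\|U_p-G_p(\mathbf u)-\langle\nabla f(\boldsymbol\theta),\bar{\boldsymbol\varepsilon}\rangle\|_{L^2}\lesssim\frac{\tau^{\beta\wedge2}}{\sqrt d}. \tag{3.5}$$

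Both lemmas are proved in Appendix A.2.

**Remark 1.** Bound (3.4) is useful up to frequencies of order $\sqrt{\log d}$. To obtain (1.3) we must reach frequency $d^{1/4}$. Theorem 6.2 will show that this requires treating the components jointly.

## 4. Concentration Inequalities

For a subspace $S\subset\mathbb R^d$, define

$$v_S(\mathbf w):=\frac{\|\mathbf P_{S^\perp}\mathbf w\|^2}{d},\qquad 
G_{g,S}(\mathbf w):=\frac1m\sum_{j=1}^m(\mathcal T_{v_S(\mathbf w)}g_j)(\langle\mathbf a_j,\mathbf P_S\mathbf w\rangle).$$

Thus $G_{g,S}$ replaces the contribution of $\mathbf P_{S^\perp}\mathbf w$ by Gaussian noise of the corresponding variance. It depends on $\mathbf w$ only through $\mathbf P_S\mathbf w$ and one norm. The following regularity theorem says that every tuple $g$ has a small subspace for which this replacement is accurate.

**Theorem 4.1.** *Let $\omega\ge1$, let $1\le L\le d$ be an integer, and let $\lambda>0$ satisfy*

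$$\lambda^2\ge C_2\Big(\frac dm\vee\frac{\omega\log^3d}{L}\Big), \tag{4.1}$$

*where $C_2$ is a sufficiently large constant. Outside a set of probability at most $e^{-m}$, every $\mathbf A$ satisfying (2.2) has the following property. For every $g\in\mathcal E_\omega^m$ there is a subspace $S=S(g)$ with $\dim S<L$ such that*

$$\gamma\Big\{\mathbf w:\ \|\mathbf w\|\le4\sqrt d,\ \ |G_g(\mathbf w)-G_{g,S}(\mathbf w)|>2\lambda\Big\}\le e^{-m\lambda^2/4}. \tag{4.2}$$

*Given $\mathbf A$, the subspace depends on $g$ only through finitely many rounded values of the $g_j$ and their derivatives.*

The proof is in Appendix A.3. If no subspace worked, there would be many sequences of $L$ points, each violating the approximation relative to the span of its predecessors. Each violation costs a factor $e^{-cm\lambda^2}$ in probability. The freedom to choose $g$ is paid for only once, so a long sequence is impossible.

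**Remark 2.** When all $g_j$ are equal, the approximation with $S=\{\mathbf 0\}$ expresses the near-normality of projections of a point cloud; see Diaconis and Freedman (1984) and Bickel et al. (2018). For arbitrary components a subspace is needed. For example, if $g_j(t)=\cos(\omega(t-\langle\mathbf a_j,\mathbf w_0\rangle))$, then $G_g$ has a peak of height one at $\mathbf w_0$. The statement resembles the weak regularity lemma of Frieze and Kannan (1999). The counting argument is related to the one of Zyablov and Pinsker (1981) for random linear codes.

We now construct an estimator of $G_g(\mathbf u)$ for $g\in\mathcal E_\omega^m$ and $\omega\in\mathcal D$. Put

$$s=\omega^{-2},\qquad b=2-s,\qquad L=\Big\lfloor\frac{d}{\omega^2\log^2d}\Big\rfloor,\qquad 
\lambda=C_3\Big(\sqrt{\frac{d\log\omega}{m}}+\frac{\omega^{3/2}\log^{5/2}d}{\sqrt d}\Big),$$

with $C_3\ge8$ large enough for (4.1).

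1. Duplicate the observation as in Nemirovski (2000). Draw $\mathbf z'\sim\gamma$ and set $\mathbf y_1=\mathbf y+\mathbf z'$, $\mathbf y_2=\mathbf y-\mathbf z'$ and $\mathbf r=\mathbf y_2-\mathbf y_1$.

2. Recenter the components at $\mathbf y_1$:
$$q_j(t):=e^{-1}(\mathcal T_{-s\|\mathbf a_j\|^2}g_j)(t+\langle\mathbf a_j,\mathbf y_1\rangle).$$
By (2.2) and (3.1), $q\in\mathcal E_\omega^m$. Take $S=S(q)$ from Theorem 4.1. The last assertion of that theorem makes $S$ a measurable function of $\mathbf y_1$.

3. Set
$$\widehat v=\frac{\big(\|\mathbf P_{S^\perp}\mathbf r\|^2-b\dim S^\perp\big)_+}{d},\qquad v_j=b\|\mathbf P_S\mathbf a_j\|^2,\qquad J=\{j:v_j\le s\},$$
and return

$$\widehat G_g:=\frac em\sum_{j\in J}(\mathcal T_{\widehat v-v_j}q_j)(\langle\mathbf a_j,\mathbf P_S\mathbf r\rangle). \tag{4.3}$$

The heat operator is now run backwards only for times of order $\omega^{-2}$. This removes the factor $e^{\omega^2}$ in (3.4).

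**Theorem 4.2.** *For typical $\mathbf A$, all $\omega\in\mathcal D$, all $g\in\mathcal E_\omega^m$ and all $\mathbf u\in\mathbb R^d$,*

$$\|\widehat G_g-G_g(\mathbf u)\|_{L^2}\lesssim\Big(1\wedge\sqrt{\frac{d\log\omega}{m}}\Big)+\frac{\omega^2+\omega^{3/2}\log^{5/2}d}{\sqrt d}. \tag{4.4}$$

The proof is in Appendix A.4.

## 5. Normal Approximation

Let $\eta=(2-\beta)/8$ if $\beta<2$, and $\eta=1/(4K)$ otherwise. Put $\omega_0=\sqrt{\eta\log d}$. With sums taken over $\omega\in\mathcal D$, our estimator is

$$\widehat f:=U_p+C_0\sum_{\omega\le\omega_0}(\tau/\omega)^\beta U_{g^\omega}+C_0\sum_{\omega>\omega_0}(\tau/\omega)^\beta\widehat G_{g^\omega}. \tag{5.1}$$

The auxiliary randomness can be removed by taking the conditional expectation given $\bar{\mathbf x}$. By Jensen's inequality, the bounds below remain valid.

**Theorem 5.1.** *Let $\rho$ be as in (1.3). For typical $\mathbf A$, all $f\in\mathcal F^\beta_{\mathbf A}$ and all $\boldsymbol\theta\in\mathbb R^d$,*

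$$\|\widehat f-f(\boldsymbol\theta)\|_{L^2}\lesssim\frac{\tau}{\sqrt d}+\tau^\beta\rho. \tag{5.2}$$

*If $\beta>1$, then*

$$\|\widehat f-f(\boldsymbol\theta)-\langle\nabla f(\boldsymbol\theta),\bar{\boldsymbol\varepsilon}\rangle\|_{L^2}\lesssim\frac{\tau^{3/2}}{\sqrt d}+\tau^\beta\rho. \tag{5.3}$$

*If also $\nabla f(\boldsymbol\theta)\ne\mathbf 0$, put $\Delta=(\tau^{1/2}d^{-1/2}+\tau^{\beta-1}\rho)/\|\nabla f(\boldsymbol\theta)\|$. Then*

$$\sup_{x}\Big|\mathbb P_{\boldsymbol\theta}\Big\{\frac{\sqrt n(\widehat f-f(\boldsymbol\theta))}{\sigma\|\nabla f(\boldsymbol\theta)\|}\le x\Big\}-\mathbb P\{Z\le x\}\Big|\lesssim\Delta^{2/3},\qquad
\frac{\sqrt n\,\|\widehat f-f(\boldsymbol\theta)\|_{L^2}}{\sigma\|\nabla f(\boldsymbol\theta)\|}\le1+C\Delta. \tag{5.4}$$

The proof is in Appendix A.5.

By (2.2), $\|\nabla f(\boldsymbol\theta)\|\lesssim d^{-1/2}$. In our normalization, the nondegeneracy condition of Zhou and Li (2021) reads $\|\nabla f(\boldsymbol\theta)\|\asymp d^{-1/2}$. Comparing powers of $n$ in $\Delta$ gives the following result.

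**Corollary 5.1.** Let $\sigma$ be fixed, $d\asymp n^\alpha$ and $m=\lceil d^\kappa\rceil$, with $\alpha>0$ and $\kappa\ge1$. Suppose that $\|\nabla f(\boldsymbol\theta)\|\asymp d^{-1/2}$ and

$$\beta>\beta^*:=1+\max\Big\{\alpha(2-\kappa),\ \frac{\alpha}{2+\alpha}\Big\}.$$

For typical $\mathbf A$, the estimator $\widehat f$ is asymptotically normal, and its mean squared error is asymptotic to the Cramér–Rao bound $\sigma^2\|\nabla f(\boldsymbol\theta)\|^2/n$.

**Remark 3.** If $m\ge d^2$, then $\beta^*<2$ for every $\alpha$. Two derivatives therefore suffice for efficiency at any polynomial growth of the dimension. For $\alpha<1$, smoothness $4/3$ suffices.

**Remark 4.** Inequality (A.1) below gives $\|\nabla f(\bar{\mathbf x})-\nabla f(\boldsymbol\theta)\|=O_P(\tau^{(\beta-1)\wedge1}/\sqrt d)$. Under the conditions of Corollary 5.1, normal confidence intervals may therefore use the standard error $\tau\|\nabla f(\bar{\mathbf x})\|$.

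## 6. Minimax Lower Bound

Every term in (1.3) is necessary, including the iterated logarithm.

**Theorem 6.1.** *For every matrix with $\frac12\le\|\mathbf a_j\|^2\le2$ for all $j$,*

$$R(\mathbf A)\gtrsim\frac{\tau}{\sqrt d}+\tau^\beta d^{-\beta/4}. \tag{6.1}$$

*For typical $\mathbf A$,*

$$R(\mathbf A)\asymp\frac{\tau}{\sqrt d}+\tau^\beta\rho. \tag{6.2}$$

The proof is in Appendix A.6. The term $d^{-\beta/4}$ comes from the familiar difficulty of estimating a Euclidean norm; see Collier et al. (2020). For the term involving $m$, we use a joint prior on $f$ and $\boldsymbol\theta$ under which each component is weakly aligned with the parameter.

**Remark 5.** If $\beta<\beta^*$, then (6.2) exceeds $\tau/\sqrt d$ by a power of $n$. Hence the threshold in Corollary 5.1 is sharp. By (6.1), once $m\ge d^{1+\beta/2}$, no choice of directions in $\mathbb R^d$ gives a smaller order of risk than a Gaussian choice.

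**Remark 6.** The proof of the lower bound in (6.2) also applies to the coordinate directions. Thus the threshold $1+\alpha$, whose sharpness Zhou and Li (2021) asked about, is sharp for their class. This is the behavior one expects from Cai and Low (2011) and Collier et al. (2020).

We next show that the improvement is unavailable to the usual methods. Call an estimation rule *componentwise* if it has the form

$$\widehat T_f=\frac1m\sum_{j=1}^m\widehat T_j(f_j).$$

Here $\widehat T_j(f_j)$ may depend on the whole sample, on auxiliary randomness, on $\mathbf A$ and on $f_j$. It may not depend on the other components.

Every rule that is linear in $f$ is componentwise. This includes the plug-in estimator, any number of bootstrap iterations, and jackknife, Taylor and Fourier corrections tuned to the class. Separate polynomial approximation of each $f_j$ is also componentwise.

**Theorem 6.2.** *Suppose that $\|\mathbf a_j\|^2\ge\frac12$ for all $j$. Every componentwise rule satisfies*

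$$\sup_{f\in\mathcal F^\beta_{\mathbf A}}\sup_{\boldsymbol\theta}\|\widehat T_f-f(\boldsymbol\theta)\|_{L^2}\gtrsim\frac{\tau^\beta}{(\log m)^{\beta/2}}.$$

The proof is in Appendix A.7.

**Remark 7.** For Lipschitz components and $m\ge d^{3/2}$, the minimax risk is of order $\tau d^{-1/4}$. Every componentwise rule has risk at least of order $\tau/\sqrt{\log d}$. More generally, no such rule attains the rate $\tau/\sqrt d$ when $\beta<1+\alpha$.

## 7. Computational Lower Bound

Estimator (5.1) requires finding the subspace in Theorem 4.1, and our proof gives no fast way to do this. We now show that a fast estimator of comparable accuracy would solve a problem believed to be hard.

In the *continuous learning with errors* problem (CLWE) in dimension $k$, one receives polynomially many pairs $(\mathbf g_j,\phi_j)$ with independent $\mathbf g_j\sim\mathcal N(\mathbf 0,\mathbf I_k)$. The task is to distinguish two cases.

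- **Null:** the $\phi_j$ are uniform on $[0,2\pi)$, independent of each other and of the $\mathbf g_j$.
- **Planted:** $\phi_j=6\sqrt k\langle\mathbf g_j,\mathbf w\rangle+\xi_j\pmod{2\pi}$, where $\mathbf w$ is a uniform unit vector and the $\xi_j$ are independent standard normal variables.

Bruna et al. (2021) proved that a polynomial-time algorithm for CLWE yields polynomial-time quantum algorithms approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. In their normalization, the result requires a frequency of at least $2\sqrt k$, a noise width in $(0,1)$, and a polynomially bounded ratio between the two. Our parameters correspond to $6\sqrt{k/(2\pi)}$ and $1/\sqrt{2\pi}$, so these requirements hold. As is customary for this problem, we ignore numerical precision.

**Theorem 7.1.** *Let $m=m(d)$ and $\tau=\tau(d)$ be computable in polynomial time, and fix $\delta>0$. Consider a randomized algorithm that receives $\mathbf A$, $\bar{\mathbf x}$ and the parameters of the components*

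$$f_j(t)=\tfrac12h^\beta\cos(t/h-\psi_j),\qquad 0<h\le1. \tag{7.1}$$

*Suppose that it runs in time polynomial in $d$. Suppose also that, for typical $\mathbf A$, its root mean squared error is $O(\tau^\beta d^{-\delta})$ uniformly over these $f$ and all $\boldsymbol\theta$. Then CLWE can be solved in polynomial time with error probability tending to zero.*

The proof is in Appendix A.8. All functions (7.1) belong to $\Sigma(\beta)$, because $\frac12\min(2,x)\le x^{\beta-\ell}$ for $x\ge0$.

**Remark 8.** Let $d\asymp n^\alpha$ with $\alpha\in(0,1)$ and fixed $\sigma$. If $\beta<1+\alpha$, then $\tau/\sqrt d\asymp\tau^\beta d^{-\delta}$ with $\delta=(1+\alpha-\beta)/(2\alpha)>0$. Hardness of CLWE then excludes this rate in polynomial time. If $\beta>1+\alpha$, the plug-in estimator is efficient, since its first-order Taylor remainder has $L^2$ norm $O(\tau^{\beta\wedge2})=o(\tau/\sqrt d)$. Under this assumption, efficient estimation is therefore possible but computationally hard throughout the range $\beta^*<\beta<1+\alpha$.

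## 8. Conclusion and Discussion

Spreading an additive function over many generic directions leaves the orders of its worst-case plug-in bias and Cramér–Rao bound unchanged. It nevertheless lowers the smoothness needed for efficient estimation, and (1.3) describes the whole transition. The threshold $1+\alpha$ of Zhou and Li (2021) keeps a precise meaning at every polynomial width: it is the threshold for componentwise methods and, assuming hardness of CLWE, for polynomial-time methods.

Two questions remain open. Our upper bound uses Gaussian directions, and it would be useful to find a checkable deterministic condition implying Theorem 4.1. Also, the hard functions in Section 7 oscillate rapidly. We do not know whether the polynomial gain can be achieved in polynomial time for narrower classes, such as convex components.

## A. Proofs

### A.1. Proof of Lemma 1

Chi-square tail bounds show that the first condition fails with probability at most $2me^{-cd}$.

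For $|J|=k\ge1$, the Gaussian matrix bound of Davidson and Szarek (2001) states that
$$\mathbb P\{\sqrt d\|\mathbf A_J\|>\sqrt d+\sqrt k+t\}\le e^{-t^2/2}.$$
Take $t^2=2d+4k\log(em/k)$. There are at most $(em/k)^k$ sets of size $k$, so the total failure probability is at most $e^{-d}\sum_{k\ge1}e^{-k}$. Outside this event,
$$\|\mathbf A_J\|^2\le15\big(1+k\log(em/k)/d\big)$$
for all $J$. Both remaining conditions follow from $d\le m\le d^K$. ∎

We will repeatedly use the following consequence of (2.2):

$$\Big\|\frac1m\sum_jc_j\mathbf a_j\Big\|^2\le\frac{C_1}{d}\cdot\frac1m\sum_jc_j^2. \tag{A.1}$$

Combined with the Gaussian Poincaré inequality $\operatorname{Var}F(\mathbf z)\le\mathbb E\|\nabla F(\mathbf z)\|^2$, it gives, for any tuple $h$ and any $d\times d$ matrix $\mathbf B$,

$$\operatorname{Var}G_h(\mathbf u+\mathbf B\mathbf z)\le\frac{C_1\|\mathbf B\|^2}{d}\max_j\|h_j'\|_\infty^2. \tag{A.2}$$

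### A.2. Proofs of Lemmas 2 and 3

Choose an even real Schwartz function $V$ whose Fourier transform is supported in $[-1,1]$ and equals one near zero. Then $V$ has integral one, and all its higher moments vanish. Put $V_\nu(t)=\nu V(\nu t)$. For $h\in\Sigma(\beta)$ and $\nu\ge1$,

$$\|h-h*V_\nu\|_\infty\lesssim\nu^{-\beta},\qquad \|(h*V_\nu)^{(k)}\|_\infty\lesssim\nu^{(k-\beta)_+}\quad(k=1,2).$$

The first bound follows from Taylor's formula. For the second, if $k\le\beta$, use that $h^{(k-1)}$ is 1-Lipschitz. If $k>\beta$, use Taylor's formula and the fact that $V^{(k)}$ annihilates polynomials of degree at most $\ell$. When $\beta>1$, the first bound applied to $h'$ also gives $\|h'-(h*V_\nu)'\|_\infty\lesssim\nu^{1-\beta}$.

Define
$$f_j^\omega(t)=(f_j*V_{\omega/\tau})(\tau t),\qquad p_j=f_j^1,\qquad g_j^\omega=\frac{f_j^\omega-f_j^{\omega/2}}{C_0(\tau/\omega)^\beta}.$$
The Fourier transform of $f_j^\omega$ is supported in $[-\omega,\omega]$. For large $C_0$, Bernstein's inequality and the preceding estimates give all the stated properties of $p$ and $g^\omega$. The sum in (3.3) telescopes, and $\max\mathcal D\ge d^{1/4}/2$. This proves Lemma 2.

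By (3.1) and (3.2), $\mathbb EU_g=G_g(\mathbf u)$. Since $\|\mathbf a_j\|^2\le2$, both bounds in (3.4) follow from (3.1) and (A.2).

For (3.5), consider $U_p-G_p(\mathbf u)-\langle\nabla G_p(\mathbf u),\mathbf z\rangle$. It has mean zero. Its gradient in $\mathbf z$ is $m^{-1}\sum_jc_j\mathbf a_j$, where
$$c_j=(\mathcal T_{-\|\mathbf a_j\|^2}p_j')(\langle\mathbf a_j,\mathbf y\rangle)-p_j'(\langle\mathbf a_j,\mathbf u\rangle).$$
Each $c_j$ is centered and is a $C\tau^{\beta\wedge2}$-Lipschitz function of $\mathbf z$. Hence $\mathbb Ec_j^2\lesssim\tau^{2(\beta\wedge2)}$. By the Poincaré inequality and (A.1), the variable under consideration has $L^2$ norm $O(\tau^{\beta\wedge2}/\sqrt d)$.

Finally, Lemma 2 and (A.1) give $\|\nabla G_p(\mathbf u)-\tau\nabla f(\boldsymbol\theta)\|\lesssim\tau^\beta/\sqrt d$. Since $\bar{\boldsymbol\varepsilon}=\tau\mathbf z$, this proves (3.5). ∎

### A.3. Proof of Theorem 4.1

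*Step 1: a finite set of components.* Put $M=\log d$. Cover $[-M,M]$ by $\lceil\omega M\rceil$ intervals of radius $1/\omega$, with centers $t_i$. For $h\in\mathcal E_\omega$, record the numbers
$$\omega^{-k}h^{(k)}(t_i)\in[-1,1],\qquad 0\le k\le\lceil M\rceil,$$
using bins of length $1/(6d)$.

By Taylor's formula, two functions with the same record differ on $[-M,M]$ by at most
$$\frac{e}{6d}+\frac{2}{(\lceil M\rceil+1)!}\le\frac1d.$$
Choose one representative of each record that occurs. This gives a set $\mathcal C\subset\mathcal E_\omega$, independent of $\mathbf A$, with $\log|\mathcal C|\lesssim\omega\log^3d$.

*Step 2: sequences of violations.* Fix $g\in\mathcal C^m$ and points $\mathbf w_1,\dots,\mathbf w_L$. Let $S_0=\{\mathbf 0\}$ and $S_l=\operatorname{span}(\mathbf w_1,\dots,\mathbf w_l)$, and put
$$D_l=G_g(\mathbf w_l)-G_{g,S_{l-1}}(\mathbf w_l).$$
Let $\mathcal G_l$ be the $\sigma$-field generated by $(\mathbf P_{S_l}\mathbf a_j)_{j\le m}$. These $\sigma$-fields increase, and $D_l$ is $\mathcal G_l$-measurable.

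Given $\mathcal G_{l-1}$, the variables $\langle\mathbf a_j,\mathbf w_l\rangle$ are independent and normal. Their means are $\langle\mathbf a_j,\mathbf P_{S_{l-1}}\mathbf w_l\rangle$, and their common variance is $v_{S_{l-1}}(\mathbf w_l)$. Thus $G_{g,S_{l-1}}(\mathbf w_l)$ is the conditional mean of $G_g(\mathbf w_l)$.

Put $\epsilon=e^{-m\lambda^2/4}$. Hoeffding's inequality gives $\mathbb P\{|D_l|>\lambda\mid\mathcal G_{l-1}\}\le2\epsilon^2$. Therefore

$$\mathbb P_{\mathbf A}\{|D_l|>\lambda\text{ for all }l\le L\}\le(2\epsilon^2)^L. \tag{A.3}$$

*Step 3: existence of the subspace.* Define
$$\pi_g(\mathbf A)=\gamma^{\otimes L}\{(\mathbf w_1,\dots,\mathbf w_L):|D_l|>\lambda\text{ for all }l\le L\}.$$
By (A.3), Fubini's theorem and Markov's inequality, $\mathbb P_{\mathbf A}\{\pi_g\ge\epsilon^L\}\le(2\epsilon)^L$. Condition (4.1) implies
$$|\mathcal C|^m(2\epsilon)^L\le\exp\big(m\log|\mathcal C|-mL\lambda^2/8\big)\le e^{-m}.$$
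So, with probability at least $1-e^{-m}$, we have $\pi_g<\epsilon^L$ for every $g\in\mathcal C^m$.

Fix such a matrix and any $g\in\mathcal C^m$. Suppose that
$$\gamma\{|G_g-G_{g,S}|>\lambda\}>\epsilon$$
for every $S$ with $\dim S<L$. Integrating successively over $\mathbf w_L,\dots,\mathbf w_1$ gives $\pi_g\ge\epsilon^L$, a contradiction. Hence there is a subspace $S(g)$ of dimension less than $L$ with

$$\gamma\{|G_g-G_{g,S(g)}|>\lambda\}\le\epsilon. \tag{A.4}$$

*Step 4: arbitrary components.* For $\|\mathbf w\|\le4\sqrt d$, let $I=\{j:|\langle\mathbf a_j,\mathbf w\rangle|>M/2\}$. By (2.2),
$$\tfrac14|I|\log^2d\le16d\|\mathbf A_I\|^2\le16C_1(d+|I|\log d).$$
Thus $|I|\le d$ for large $d$. The same bound holds with $\mathbf P_S\mathbf w$ in place of $\mathbf w$.

Given $g\in\mathcal E_\omega^m$, let $g^\circ\in\mathcal C^m$ have the same records, and set $S=S(g^\circ)$. Since $v_S(\mathbf w)\le16$,
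$$|G_g(\mathbf w)-G_{g^\circ}(\mathbf w)|\le\frac1d+\frac{2d}m,$$
$$|G_{g,S}(\mathbf w)-G_{g^\circ,S}(\mathbf w)|\le\frac1d+\frac{2d}m+2\,\mathbb P\{4|Z|>M/2\}.$$
For large $d$, the sum of the right sides is at most $3/d+4d/m$. This is at most $\lambda$, by (4.1) and $L\le d\le m$. Now (4.2) follows from (A.4). ∎

### A.4. Proof of Theorem 4.2

Take $\mathbf A$ satisfying (2.2) and the conclusion of Theorem 4.1 for each of the $O(\log d)$ values $\omega\in\mathcal D$.

For $j\in J$ we have $\widehat v-v_j\ge-s$. By (3.1) and (3.2),

$$\mathcal T_{\widehat v-v_j}q_j\in e^{1/2}\mathcal E_\omega. \tag{A.5}$$

In particular, $|\widehat G_g|\le e^{3/2}$. It is therefore enough to prove (4.4) without the minimum with one.

The vectors $\mathbf y_1$ and $\mathbf y_2$ are independent $\mathcal N(\mathbf u,2\mathbf I_d)$. On an enlarged probability space we can write
$$\mathbf r=\mathbf w+\sqrt b\,\mathbf z'',\qquad \mathbf w\mid\mathbf y_1\sim\mathcal N(\mathbf u-\mathbf y_1,s\mathbf I_d),$$
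where $\mathbf z''\sim\gamma$ is independent of $(\mathbf y_1,\mathbf w)$. Unconditionally, $\mathbf w\sim\mathcal N(\mathbf 0,(2+s)\mathbf I_d)$. We pass from $G_g(\mathbf u)/e$ to $\widehat G_g/e$ in five steps.

*Step 1: passing to $\mathbf w$.* By the definition of $q$,
$$\mathbb E[G_q(\mathbf w)\mid\mathbf y_1]=G_g(\mathbf u)/e.$$
Hence (A.2) gives
$$\|G_q(\mathbf w)-G_g(\mathbf u)/e\|_{L^2}\lesssim\omega\sqrt{s/d}=d^{-1/2}.$$

*Step 2: passing to the subspace.* Since $2+s\le9/4$, Gaussian concentration gives $\mathbb P\{\|\mathbf w\|>4\sqrt d\}\le e^{-d}$. On the ball of radius $4\sqrt d$, the conditional density of $\mathbf w$ given $\mathbf y_1$, relative to $\gamma$, is at most $\omega^de^{8d}$.

Both $q$ and $S$ are fixed given $\mathbf y_1$. So $\mathbf w$ falls in the exceptional set of (4.2) with probability at most
$$\omega^de^{8d}e^{-m\lambda^2/4}\le\omega^{-15d}e^{8d}\le e^{-d}.$$
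The functions $G_q$ and $G_{q,S}$ are bounded by one. Therefore
$$\|G_q(\mathbf w)-G_{q,S}(\mathbf w)\|_{L^2}\lesssim\lambda+e^{-d/2}\lesssim\lambda.$$

*Step 3: discarding indices.* The matrix $\mathbf A_{J^c}\mathbf P_S$ has rank less than $L$. Thus
$$s|J^c|\le\sum_{j\notin J}v_j\le2L\|\mathbf A_{J^c}\|^2.$$
By (2.2) and the choice of $L$,
$$|J^c|\le\frac{2C_1(d+|J^c|\log d)}{\log^2d},$$
so $|J^c|\le d$ for large $d$. For $v\ge0$, define
$$\Psi(v)=\frac1m\sum_{j\in J}(\mathcal T_vq_j)(\langle\mathbf a_j,\mathbf P_S\mathbf w\rangle).$$
Then $|G_{q,S}(\mathbf w)-\Psi(v_S(\mathbf w))|\le d/m\lesssim\lambda$.

*Step 4: estimating the norm.* Before its positive part is taken, $\widehat v$ is conditionally unbiased for $v_S(\mathbf w)$ given $(\mathbf y_1,\mathbf w)$. Its conditional variance is at most $(4b\|\mathbf w\|^2+2b^2d)/d^2$. Taking the positive part can only reduce the error, so $\|\widehat v-v_S(\mathbf w)\|_{L^2}\lesssim d^{-1/2}$. By (3.2),
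$$\|\Psi(\widehat v)-\Psi(v_S(\mathbf w))\|_{L^2}\lesssim\omega^2/\sqrt d.$$

*Step 5: the noise inside $S$.* Condition on $\mathbf y_1$, $\mathbf w$ and $\mathbf P_{S^\perp}\mathbf z''$. This fixes $\widehat v$ and leaves $\mathbf P_S\mathbf z''$ standard normal on $S$. The variable $\langle\mathbf a_j,\mathbf P_S\mathbf r\rangle$ is then normal with mean $\langle\mathbf a_j,\mathbf P_S\mathbf w\rangle$ and variance $v_j$.

Since $\mathcal T_{v_j}\mathcal T_{\widehat v-v_j}=\mathcal T_{\widehat v}$, the conditional mean of $\widehat G_g/e$ is $\Psi(\widehat v)$. By (A.2) and (A.5),
$$\|\widehat G_g/e-\Psi(\widehat v)\|_{L^2}\lesssim\omega/\sqrt d.$$

Adding the five bounds proves (4.4). ∎

### A.5. Proof of Theorem 5.1

We add the block errors by Minkowski's inequality. By (3.4), the blocks with $\omega\le\omega_0$ contribute at most a constant times
$$\tau^\beta\sum_{\omega\le\omega_0}\frac{\omega^{1-\beta}e^{\omega^2}}{\sqrt d}\lesssim\tau^\beta d^{-1/2+2\eta}.$$

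For the remaining blocks we use (4.4) and three bounds on dyadic sums:

$$\sum_{\omega>\omega_0}\omega^{-\beta}\Big(1\wedge\sqrt{\frac{d\log\omega}m}\Big)\lesssim(\log d)^{-\beta/2}\Big(1\wedge\sqrt{\frac{d\log\log d}m}\Big),$$

$$\sum_{\omega\in\mathcal D}\frac{\omega^{2-\beta}}{\sqrt d}\lesssim d^{-\beta/4}+\frac{\log d}{\sqrt d},$$

$$\sum_{\omega\in\mathcal D}\frac{\omega^{3/2-\beta}\log^{5/2}d}{\sqrt d}\lesssim\big(d^{-1/2}+d^{-\beta/4-1/8}\big)\log^{7/2}d.$$

Together with (3.3), these give

$$\|(\widehat f-U_p)-(f(\boldsymbol\theta)-G_p(\mathbf u))\|_{L^2}\lesssim\tau^\beta\big(\rho+d^{-1/2+2\eta}\big).$$

If $\beta<2$, then $d^{-1/2}\le d^{-1/2+2\eta}=d^{-\beta/4}\le\rho$. If $\beta\ge2$, then (2.1) gives $\tau^\beta d^{2\eta}\le\tau^{3/2}$. Bounds (5.2) and (5.3) now follow from (3.4) and (3.5).

By (5.3), the standardized error is the sum of a standard normal variable and a remainder of $L^2$ norm $O(\Delta)$. This proves the second bound in (5.4). By Chebyshev's inequality, the Kolmogorov distance is at most $t+C\Delta^2/t^2$ for every $t>0$. Taking $t=\Delta^{2/3}$ proves the first. ∎

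### A.6. Proof of Theorem 6.1

We use a constrained risk inequality in the style of Cai and Low (2011), with the function also drawn at random.

**Lemma 4.** Let $P_0$ and $P_1$ be joint laws of $(f,\boldsymbol\theta,\bar{\mathbf x})$. Suppose that the component tuple of $f\in\mathcal F^\beta_{\mathbf A}$ takes finitely many values, and that $\bar{\mathbf x}\mid(f,\boldsymbol\theta)\sim\mathcal N(\boldsymbol\theta,\tau^2\mathbf I_d)$. Suppose also that the likelihood ratio $\Lambda$ of the marginals of $(f,\bar{\mathbf x})$ exists and satisfies $\mathbb E_0\Lambda^2\le4$. Then, for every real $c$,
$$3R(\mathbf A)\ge|\mathbb E_1f(\boldsymbol\theta)-c|-2\|f(\boldsymbol\theta)-c\|_{L^2(P_0)}.$$

*Proof.* Let $R'>R(\mathbf A)$. For each $f$, choose an estimator with maximal risk at most $R'$. By sufficiency, we may take it to be a function $\widehat T$ of $(f,\bar{\mathbf x})$. The Cauchy–Schwarz inequality gives
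$$|\mathbb E_1f(\boldsymbol\theta)-c|\le R'+\mathbb E_0\Lambda|\widehat T-c|\le3R'+2\|f(\boldsymbol\theta)-c\|_{L^2(P_0)}.$$
Let $R'$ decrease to $R(\mathbf A)$. ∎

*The term $\tau/\sqrt d$.* Averaging over the unit sphere gives a unit vector $\mathbf e$ with $m^{-1}\sum_j|\langle\mathbf a_j,\mathbf e\rangle|\gtrsim d^{-1/2}$. Take
$$f_j(t)=\tfrac12\operatorname{sign}(\langle\mathbf a_j,\mathbf e\rangle)\sin t.$$
Then $f(\mathbf 0)=0$. Since $\tau|\langle\mathbf a_j,\mathbf e\rangle|\le\sqrt2<\pi/2$, we have $f(\tau\mathbf e)\gtrsim\tau/\sqrt d$. Apply Lemma 4 with $c=0$ and the point masses at $\mathbf 0$ and $\tau\mathbf e$, for which $\mathbb E_0\Lambda^2=e$.

*The term $\tau^\beta d^{-\beta/4}$.* Take the components (7.1) with $h=\tau d^{-1/4}$ and $\psi_j=0$. Let $\boldsymbol\theta=\mathbf 0$ under $P_0$, and let $\boldsymbol\theta\sim\mathcal N(\mathbf 0,h^2\mathbf I_d)$ under $P_1$. Then $\mathbb E_0\Lambda^2=(1-1/d)^{-d/2}\le2$, while
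$$f(\mathbf 0)-\mathbb E_1f(\boldsymbol\theta)=\frac{h^\beta}{2m}\sum_j\big(1-e^{-\|\mathbf a_j\|^2/2}\big)\gtrsim h^\beta.$$
Lemma 4 with $c=f(\mathbf 0)$ completes the proof of (6.1).

*The term involving $m$.* Put
$$\omega=\sqrt{8\log d},\qquad h=\tau/\omega,\qquad \mu^2=1\wedge\frac{d\log\omega}{2m}.$$
Use the components (7.1) with phases in $\{0,\pi/2,\pi,3\pi/2\}$. Under both laws, let $\mathbf u=\boldsymbol\theta/\tau\sim\gamma$. Under $P_0$, the phases are uniform, independent of each other and of $\mathbf u$. Under $P_1$, they are independent given $\mathbf u$, with
$$P_1\{\psi_j=\psi\mid\mathbf u\}=\tfrac14\big(1+\mu\cos(\omega\langle\mathbf a_j,\mathbf u\rangle-\psi)\big).$$

For a uniform phase $\psi$,

$$\mathbb E\cos(t-\psi)=0,\qquad \mathbb E\cos(t-\psi)\cos(t'-\psi)=\tfrac12\cos(t-t'). \tag{A.6}$$

Consequently,
$$\mathbb E_1f(\boldsymbol\theta)=\frac{\mu h^\beta}{4},\qquad \|f(\boldsymbol\theta)\|_{L^2(P_0)}=\frac{h^\beta}{\sqrt{8m}}.$$
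The second quantity is negligible compared with the first, because $m\mu^2\ge d$ for large $d$.

The likelihood ratio is
$$\Lambda=\int\prod_j\big(1+\mu\cos(\omega\langle\mathbf a_j,\mathbf u\rangle-\psi_j)\big)\,\mathcal N(\mathbf y/2,\mathbf I_d/2)(d\mathbf u).$$
The difference $\boldsymbol\zeta$ of two independent draws from this Gaussian measure has law $\gamma$. By (A.6),

$$Q(\mathbf A):=\mathbb E_0\Lambda^2=\mathbb E_{\boldsymbol\zeta}\prod_j\Big(1+\frac{\mu^2}2\cos(\omega\langle\mathbf a_j,\boldsymbol\zeta\rangle)\Big).$$

Put $W=\|\boldsymbol\zeta\|^2/d$ and average over $\mathbf A$:
$$\mathbb E_{\mathbf A}Q(\mathbf A)=\mathbb E\Big(1+\frac{\mu^2}2e^{-\omega^2W/2}\Big)^m\le\mathbb E\exp\Big(\frac{d\log\omega}{4}e^{-\omega^2W/2}\Big).$$

We split the last expectation into three parts, using $\mathbb P\{W\le x\}\le(xe^{1-x})^{d/2}$ for $0<x<1$.

- The event $W>1/2$ contributes at most $\exp(\log\omega/(4d))=1+o(1)$.
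- The event $1/\omega<W\le1/2$ contributes at most $\exp(\frac14de^{-\omega/2}\log\omega)(\sqrt e/2)^{d/2}=o(1)$.
- The event $W\le1/\omega$ contributes at most $\omega^{d/4}(e/\omega)^{d/2}=o(1)$.

Since $Q\ge1$, Markov's inequality applied to $Q-1$ shows that $Q(\mathbf A)\le4$ for typical $\mathbf A$. Lemma 4 with $c=0$ gives $R(\mathbf A)\gtrsim\mu h^\beta$, which is the required term. Together with (6.1) and Theorem 5.1, this proves (6.2).

For the coordinate directions in Remark 6, one has directly $Q(\mathbf I_d)=(1+\mu^2d^{-4}/2)^d\le4$. ∎

### A.7. Proof of Theorem 6.2

Put $\omega^2=8\log(4m)$ and $h=\tau/\omega$. Let
$$g(t)=\tfrac12h^\beta\cos(t/h),\qquad c_j(\mathbf u)=\cos(\omega\langle\mathbf a_j,\mathbf u\rangle).$$
Write the maximal risk of the rule as $rh^\beta/2$. We may assume $r<\infty$. Define
$$Y_j=h^{-\beta}\big(\widehat T_j(g)-\widehat T_j(-g)\big).$$

For signs $s_j\in\{-1,1\}$, apply the rule to the components $s_jg$ and to the components $-s_jg$, and subtract. For every $\mathbf u$ this gives
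$$\Big\|\frac1m\sum_js_j(Y_j-c_j(\mathbf u))\Big\|_{L^2}\le r.$$
First choose $s_j$ to be the sign of the bias of $Y_j$ at $\mathbf u$. Then, separately, average the squared inequality over all signs. We obtain

$$\frac1m\sum_j|\mathbb E_{\mathbf u}Y_j-c_j(\mathbf u)|\le r,\qquad \frac1m\sum_j\mathbb E_{\mathbf u}(Y_j-c_j(\mathbf u))^2\le mr^2. \tag{A.7}$$

Now let $\mathbf u\sim\gamma$. Then $\mathbb Ec_j(\mathbf u)^2\ge1/2$. Given the sample and the auxiliary randomness, $\mathbf u$ has law $\mathcal N(\mathbf y/2,\mathbf I_d/2)$. The conditional mean of $c_j(\mathbf u)$ is therefore bounded in absolute value by
$$e^{-\omega^2\|\mathbf a_j\|^2/4}\le\frac1{4m}.$$
Using both parts of (A.7),
$$\frac12\le\frac1m\sum_j\mathbb Ec_j^2\le r+\frac1m\sum_j|\mathbb EY_jc_j|\le r+\frac{1+\sqrt m\,r}{4m}.$$
Hence $r\ge1/5$, and the maximal risk is at least $h^\beta/10$. ∎

### A.8. Proof of Theorem 7.1

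The hidden vector in CLWE has a fixed length. The following lemma allows it to serve as part of the Gaussian noise.

**Lemma 5.** Let $\mathbf v$ be uniform on the sphere of radius $\sqrt{d/2}$, and let $\mathbf z\sim\gamma$ be independent of it. Uniformly over Borel sets $B$,
$$\mathbb P\{\mathbf v+\mathbf z/\sqrt2\in B\}\le2\gamma(B)+o(1).$$

*Proof.* Both laws are rotation invariant, so it suffices to compare the laws of the squared norms. These are sums of $d$ independent copies of $(1+Z)^2/2$ and of $Z^2$, respectively. Both summands have mean one, and their variances are $3/2$ and $2$.

By the theorem of Prokhorov (1952), standardized sums of i.i.d. variables with a density and finite variance converge to the normal law in total variation. After subtracting $d$ and dividing by $\sqrt d$, the two laws therefore converge in total variation to $\mathcal N(0,3/2)$ and $\mathcal N(0,2)$. The ratio of these two densities is at most $\sqrt{4/3}<2$. ∎

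*The reduction.* Choose an integer $N>\beta/(2\delta)$ and set $d=k^N$. Take $m=m(d)$ CLWE samples. Append $d-k$ independent standard normal coordinates to each $\mathbf g_j$, apply one common uniformly random orthogonal map, and divide by $\sqrt d$.

The resulting vectors $\mathbf a_j$ are independent $\mathcal N(\mathbf 0,\mathbf I_d/d)$. In the planted case,
$$\phi_j=\omega\langle\mathbf a_j,\mathbf v\rangle+\xi_j\pmod{2\pi},\qquad \omega=6\sqrt{2k},$$
where $\mathbf v$ is as in Lemma 5 and is independent of $\mathbf A$.

Draw $\mathbf b\sim\mathcal N(\mathbf 0,d^2\mathbf I_d)$ and $\mathbf z\sim\gamma$ independently. Run the estimator with
$$h=\tau/\omega,\qquad \psi_j=\omega\langle\mathbf a_j,\mathbf b\rangle-\phi_j\pmod{2\pi},\qquad \bar{\mathbf x}=\tau(\mathbf b+\mathbf z/\sqrt2).$$
Answer "planted" if its output exceeds $h^\beta/8$. This takes time polynomial in $k$. By the choice of $N$, we have $\tau^\beta d^{-\delta}=o(h^\beta)$.

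*The null case.* The phases $\psi_j$ are uniform, independent of each other and of $(\mathbf A,\bar{\mathbf x})$. The input has the same law as in model (1.1) with an independent parameter
$$\boldsymbol\theta\sim\mathcal N\big(\mathbf 0,\tau^2(d^2-\tfrac12)\mathbf I_d\big).$$
In that model $f(\boldsymbol\theta)=O_P(h^\beta/\sqrt m)$. The output is therefore $o_P(h^\beta)$.

*The planted case.* Put $\mathbf u=\mathbf b-\mathbf v$. Then
$$\psi_j=\omega\langle\mathbf a_j,\mathbf u\rangle-\xi_j\pmod{2\pi},\qquad \bar{\mathbf x}=\tau(\mathbf u+\mathbf v+\mathbf z/\sqrt2),$$
and
$$f(\tau\mathbf u)=\frac{h^\beta}{2m}\sum_j\cos\xi_j=h^\beta\Big(\frac1{2\sqrt e}+o_P(1)\Big).$$

Given $\mathbf v$, the law of $\mathbf u$ is within $\|\mathbf v\|/d\le d^{-1/2}$ of $\mathcal N(\mathbf 0,d^2\mathbf I_d)$ in total variation. At the cost of $o(1)$ in probability, we may therefore take the noise $\mathbf v+\mathbf z/\sqrt2$ to be independent of $(\mathbf A,\mathbf u,f)$.

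Fix $(\mathbf A,\mathbf u,f)$ and the internal randomness of the algorithm. Let $B$ be the set of noise values for which its error exceeds $h^\beta/16$. The assumed risk bound and Chebyshev's inequality give $\mathbb E\gamma(B)=o(1)$. By Lemma 5, the actual noise also falls in $B$ with probability $o(1)$.

Since $1/(2\sqrt e)-1/16>1/8$, the reduction answers correctly with probability tending to one in both cases. ∎
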